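\documentclass{ifacconf}
\usepackage{amssymb,mathtools,natbib}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\begin{frontmatter}

\title{Best-response cycles in the pay-as-bid auction with K-Lipschitz supply functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ firms with quadratic costs that bid $K$-Lipschitz supply functions against an affine demand. The game reduces to a choice of activation prices and then has a unique Nash equilibrium. Vanelli, Como and Fagnani conjectured that convergence to equilibrium is guaranteed. We show that this fails for best-response dynamics, and we find how many firms it takes. Stable cycles exist, for suitable parameters, if and only if $n\ge3$ under simultaneous updates, and if and only if $n\ge4$ under one-at-a-time updates in a suitable periodic order. As long as every firm updates infinitely often, the long-run price lies between the equilibrium price and $2-2/n$ times that price. Over all parameters and update schedules, this factor is optimal for every $n$. Under a random update order, convergence holds almost surely.
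\end{abstract}

\end{frontmatter}

\section{Introduction}
Electricity auctions are repeated frequently among the same producers, who revise their offers in the light of past outcomes. An equilibrium of such an auction is a more convincing prediction if these revisions lead to it.

In supply function models (\cite{km}) with pay-as-bid remuneration, even the existence of a pure equilibrium is delicate (\cite{holmberg}). \cite{vcf23} obtain existence by bounding the slope of the bids by a constant $K$, which reduces each bid to a single activation price. They observe that the reduced game is not supermodular, but has increasing differences as long as no firm enters or leaves the market. They conjecture that affine demand guarantees convergence to equilibrium. Later, \cite{vcf25} proved that, for affine demand and quadratic costs, the equilibrium is unique and becomes competitive as $K\to\infty$. These results are static and, to our knowledge, the conjecture has remained open.

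Best-response dynamics converge in supermodular games with a unique equilibrium (\cite{mr}) and are acyclic in aggregative games with monotone best responses (\cite{kukushkin}). Random better replies in aggregative games are studied by \cite{dm}. Failures of convergence are known for simultaneous Cournot adjustment (\cite{theocharis}) and for lottery contests with heterogeneous costs (\cite{gg}). Closest to the mechanism used here, \cite{cv} show that the demand kinks created by inactive firms destroy supermodularity in linear Bertrand games.

We determine how far the conjecture holds. Its statement leaves the adjustment process unspecified, and we take best-response dynamics, for which supermodularity would have settled the question. Convergence holds for two firms, for three firms moving one at a time, and for any number of firms moving in random order. One more firm in either of the first two cases allows stable cycles. Moreover, a cycle can keep the price arbitrarily close to $2-2/n$ times its equilibrium value forever, and no larger factor is possible.

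Section 2 describes the game and the dynamics. Section 3 contains the results, two examples and the consequences for supermodularity. Section 4 lists open questions. All proofs are in the appendices.

\section{Model}
We write $[y]_+=\max\{y,0\}$. Inequalities between vectors are componentwise, and distances are in the maximum norm.

\subsection{Problem setting}
The market is that of \cite{vcf23}:
\begin{itemize}
\item[-] the firms $\N=\{1,\dots,n\}$, $n\ge2$, have costs $C_i(q)=c_iq^2$ with $c_i\ge0$;
\item[-] the demand is $D(p)=N-\gamma p$ with $N,\gamma>0$, and $\hat p=N/\gamma$.
\end{itemize}
Firm $i$ submits a non-decreasing $K$-Lipschitz function $S_i$ on $[0,\hat p]$ with $S_i(0)=0$. At the price $p$ where total supply meets demand, it earns
$$pS_i(p)-\int_0^pS_i(y)\,\mathrm dy-C_i(S_i(p))\,.$$
Replacing $S_i$ by the function $K[\,\cdot-x_i]_+$ that sells the same quantity at $p$ never lowers this utility (\cite{vcf25}, Lemma 1). We therefore work in the restricted game of \cite{vcf23}, in which firm $i$ chooses an activation price, or \emph{bid}, $x_i$ in $[0,\hat p]$. Put
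$$\X=[0,\hat p]^n,\quad \nu=N/K,\quad g=\gamma/K,\quad a_i=2Kc_i\,.$$
The clearing price $p=p(x)$ of a profile $x$ in $\X$ solves
\begin{equation}\label{eq:clear}
\nu-gp=\sum_{j\in\N}q_j\,,\qquad q_j=[p-x_j]_+\,,
\end{equation}
and firm $i$ earns $K\big(pq_i-(1+a_i)q_i^2/2\big)$. The firm is \emph{active} if $x_i<p(x)$. The function $p(\cdot)$ is positive, continuous and non-decreasing. For every $A\subseteq\N$,
\begin{equation}\label{eq:subset}
(g+|A|)\,p(x)\le\nu+\sum_{j\in A}x_j\,,
\end{equation}
with equality exactly when $x_j\le p(x)$ on $A$ and $x_j\ge p(x)$ off $A$.

\subsection{Best-response dynamics}
For $m=0,\dots,n-1$, define
$$s_i(m)=\Big(1+a_i+\frac1{g+m}\Big)^{-1},\qquad r_i(m)=1-s_i(m)\,.$$
The number $r_i(m)$ is strictly decreasing in $m$. As $a_i$ ranges over $[0,\infty)$, it ranges over $[1/(g+m+1),1)$. We abbreviate $s_i^*=s_i(n-1)$ and $r_i^*=r_i(n-1)$. Let $m_i^-(x)$ and $m_i^+(x)$ count the firms $j\ne i$ with $x_j<p(x)$ and with $x_j\le p(x)$, respectively.

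\begin{prop}\label{pr:br}
Firm $i$ has a unique best response $B_i(x_{-i})$ to every $x_{-i}$, and $B_i$ is continuous. We have $x_i=B_i(x_{-i})$ if and only if
\begin{equation}\label{eq:br}
r_i(m_i^+(x))\,p(x)\le x_i\le r_i(m_i^-(x))\,p(x)\,.
\end{equation}
If the left inequality fails, then $B_i(x_{-i})>x_i$. If the right one fails, then $B_i(x_{-i})<x_i$.
\end{prop}
\begin{pf} See Appendix \ref{ap:tools}. \qed\end{pf}

In particular, a best-responding firm is active. At a Nash equilibrium all firms are then active, and we recover the unique equilibrium of \cite{vcf25}:
$$x_i^*=r_i^*p^*,\qquad p^*=\frac{\nu}{g+\sum_js_j^*}\,.$$

A \emph{schedule} is a sequence of non-empty sets $I_t\subseteq\N$ in which every firm appears infinitely often. It is \emph{simultaneous} if $I_t=\N$ for all $t$, and \emph{sequential} if $|I_t|=1$ for all $t$. A \emph{trajectory} starts from any $x(0)$ in $\X$ and obeys
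$$x_i(t+1)=\begin{cases}B_i(x_{-i}(t))&\text{if } i\in I_t\,,\\ x_i(t)&\text{otherwise.}\end{cases}$$
A \emph{cycle} is a non-constant periodic trajectory of a periodic schedule. We call it \emph{stable} if, under that schedule, it attracts all trajectories starting near it, and it persists as an attracting cycle under small changes of $N,\gamma,K$ and the costs.

\section{Main results}
The first theorem gives the number of firms at which convergence is lost.

\begin{thm}\label{th:cycles}
Let $N,\gamma,K>0$.
\begin{enumerate}
\item[(i)] If $n=2$, or if $n=3$ and the schedule is sequential, then every trajectory converges to $x^*$, whatever the costs.
\item[(ii)] If $n\ge3$, there are costs for which the simultaneous schedule has a stable cycle of period two.
\item[(iii)] If $(n-2)^2>(1+\gamma/K)(2+\gamma/K)$, there are costs and a periodic sequential schedule with a stable cycle. This applies whenever $n\ge4$ and $K\ge2\gamma$.
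\end{enumerate}
\end{thm}

Since the cycles are stable, convergence fails on an open set of initial bids and of strictly positive costs. The second theorem measures how far the price can stay from $p^*$. Define
$$p^\sharp=\frac{\nu}{g+\sum_js_j(1)}\,,$$
the price that would result if each firm bid as though it had a single active rival.

\begin{thm}\label{th:price}
Let $N,\gamma>0$.
\begin{enumerate}
\item[(i)] For all $K$, all costs and all schedules, every trajectory satisfies $\liminf_tx(t)\ge x^*$ and
$$p^*\le\liminf_{t\to\infty}p(x(t))\le\limsup_{t\to\infty}p(x(t))\le p^\sharp .$$
Moreover,
\begin{equation}\label{eq:ratio}
\frac{p^\sharp}{p^*}\le\min\Big\{2-\frac2n\,,\ 1+\frac1{1+2K\min_ic_i}\Big\}.
\end{equation}
\item[(ii)] Let $n\ge3$ and $\varepsilon>0$. For every sufficiently large $K$, there are costs and a periodic schedule with a cycle such that
$$p(x(t))>\Big(2-\frac2n-\varepsilon\Big)p^*\qquad\text{for all }t\,.$$
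If $n\ge13$, the schedule can be taken sequential.
\end{enumerate}
\end{thm}

We do not claim that the cycles in Theorem \ref{th:price}(ii) are stable. The last result shows that randomizing the order of moves restores the conjecture.

\begin{prop}\label{pr:random}
Let the schedule be random. Suppose that, for some $\alpha>0$ and all $i$ and $t$, the event $I_t=\{i\}$ has probability at least $\alpha$ given the past. Then $x(t)\to x^*$ almost surely.
\end{prop}

The analysis proceeds in three stages. Appendix \ref{ap:tools} describes best responses. Appendix \ref{ap:conv} studies the extreme limit points of a trajectory, and proves Theorem \ref{th:price}(i), Theorem \ref{th:cycles}(i) and Proposition \ref{pr:random}. Appendices \ref{ap:stable} and \ref{ap:tight} then construct the stable cycles and the extremal ones.

\textit{Remark 1.} The cycle in Theorem \ref{th:cycles}(iii) works as follows. Firm $n$ has a high cost and bids just below the clearing price. Firm $1$ lowers its bid until firm $n$ is almost excluded. The other $n-2$ firms follow it down, and firm $n$ becomes inactive. Firm $1$ now has one rival fewer, so it raises its bid. The others follow it up, and firm $n$ is active again by the time of its next move. The inequality in (iii) says that the followers, if their costs are high, amplify the moves of firm $1$ enough to sustain the oscillation.

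\subsection{Examples and discussion on the choice of $K$}
\textit{Example 1.} Let $n=3$, $K=1$, $D(p)=196-p$, $c_1=c_2=0$ and $c_3=919/30$. Then $r_i(1)=1/3$ and $r_i(2)=1/4$ for $i=1,2$, while $r_3(2)=308/313$. One checks with \eqref{eq:br} that simultaneous best responses alternate between
$$(27,\,27,\,77)\qquad\text{and}\qquad(20,\,20,\,9625/118)\,.$$
For instance, the profile $(20,27,77)$ clears at $80$ with all firms active, and $20=80/4$. The profile $(27,20,9625/118)$ clears at $81<9625/118$, and $27=81/3$. The cycle is stable by Lemma \ref{le:regular}. Its prices are $81.75$ and about $78.67$, while $p^*\approx77.90$.

\textit{Example 2.} \cite{vcf23} consider $D(p)=100-10p$, $c=(1/4,1/2,1,2)$ and $K=5$. Here $p^*\approx7.79$ and $p^\sharp\approx7.83$, so every schedule eventually keeps the price within $0.6\%$ of equilibrium.

For fixed positive costs, \eqref{eq:ratio} gives $p^\sharp/p^*=1+O(1/K)$. Hence the competitive limit of the price found by \cite{vcf25} also holds for long-run prices under every schedule. It does not hold uniformly in the costs: the extremal cycles combine zero-cost firms with firms for which $Kc_i$ is large.

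\subsection{Discussion on supermodularity}
In a supermodular game with a unique equilibrium, that equilibrium bounds long-run play from both sides (\cite{mr}). By Theorem \ref{th:price}, the lower bound survives here, while the upper bound on the price is weakened by a factor of exactly $2-2/n$ in the worst case.

Every bid on a cycle is a best response to bids on the same cycle, and is therefore rationalizable. Thus, for $n\ge3$, no notion of piecewise supermodularity that covers these games can imply dominance solvability. Moreover, each change of bid along a sequential cycle strictly benefits the mover. The games in Theorem \ref{th:cycles}(iii) therefore have no generalized ordinal potential in the sense of \cite{ms}.

\section{Conclusion}
Affine demand and quadratic costs do not guarantee convergence of best responses in the pay-as-bid auction with $K$-Lipschitz supply functions. Three firms suffice for a stable cycle under simultaneous updates, and four under sequential ones. Neither number can be lowered. In all cases the long-run price is at most $(2-2/n)p^*$, and this factor cannot be improved.

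Two questions are left open. In our sequential cycles some firms move more often than others, and we do not know whether round-robin updates can cycle for $n\ge4$. We have also not determined the best price factor for sequential schedules when $4\le n\le12$.

\appendix
\section{Best responses}\label{ap:tools}

\subsection{Proof of Proposition \ref{pr:br}}
Fix $x_{-i}$. The residual demand $\nu-gp-\sum_{j\ne i}[p-x_j]_+$ is concave and strictly decreasing in $p$. So is its inverse $\varphi$ on $[0,\nu]$, and $\varphi(0)>0=\varphi(\nu)$. A bid with $q_i=q$ clears at $\varphi(q)$ and earns $Kf(q)$, where
$$f(q)=q\varphi(q)-(1+a_i)q^2/2\,.$$
The function $f$ is strictly concave, with $f(0)=0$, $f'_+(0)>0$ and $f(\nu)<0$. It therefore has a unique maximizer, which is interior. With $p=\varphi(q)$, its one-sided derivatives are
$$f'_+(q)=p-\frac{q}{s_i(m_i^-)}\,,\qquad f'_-(q)=p-\frac{q}{s_i(m_i^+)}\,.$$
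Hence the maximizer is characterized by $s_i(m_i^-)p\le q\le s_i(m_i^+)p$. It is obtained by exactly one bid, namely $p-q\in(0,\hat p)$. This gives \eqref{eq:br}.

If the left inequality in \eqref{eq:br} fails, then $f'_-(q_i)<0$ and the optimal quantity is below $q_i$. If the right one fails, then $f'_+(q_i)>0$ and it is above $q_i$. The last two claims follow, because $\varphi(q)-q$ is strictly decreasing and inactive bids are at least $\varphi(0)$. Continuity of $B_i$ follows from uniqueness and the maximum theorem. \qed

\subsection{Two tools}
Let $A\subseteq\N\setminus\{i\}$ and $m=|A|$. The \emph{affine move of $i$ against $A$} replaces $x_i$ by
$$z_i=\theta_i(m)\Big(\nu+\sum_{j\in A}x_j\Big),\quad\theta_i(m)=\frac{r_i(m)}{g+m+1-r_i(m)}\,.$$
Equivalently, $z_i=r_i(m)p$, where
$$p=\frac{\nu+z_i+\sum_{j\in A}x_j}{g+m+1}$$
is the \emph{price of the move}. The move is \emph{regular} if $x_j<p$ for $j\in A$ and $x_j>p$ for the other rivals. In that case $p=p(z_i,x_{-i})$, and $z_i=B_i(x_{-i})$ by \eqref{eq:br}. Since $\theta_i(m)<1/(g+m)$, the bid $z_i$ is a Lipschitz function of $x$ with constant
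$$\lambda=\frac{n-1}{g+n-1}<1\,.$$

\begin{lem}\label{le:regular}
A cycle made of regular moves is stable. Also, $x^*$ has an open neighborhood $U$ such that every trajectory entering $U$ converges to $x^*$.
\end{lem}
\begin{pf}
We use the standard argument for asynchronous contractions (\cite{bt}). Affine moves, single or simultaneous, are non-expansive, and a composition in which every firm moves is a $\lambda$-contraction. So the period map of the cycle is locally an affine contraction, whose fixed point depends continuously on the parameters. Regularity consists of strict inequalities, and the first claim follows. For the second, take a ball around $x^*$ on which the move of each firm against all its rivals is regular. \qed
\end{pf}

Given $E\subseteq\N$ and an initial profile, the \emph{descent of $E$} goes through $E$ cyclically and lets a firm best respond only if this lowers its bid. The \emph{ascent of $E$} lets it do so only if this raises its bid.

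\begin{lem}\label{le:descent}
The descent converges to a profile $z$ with $z_j\le r_j(m_j^-(z))p(z)$ for all $j\in E$. The ascent converges to a profile $z$ with $z_j\ge r_j^*p(z)$ for all $j\in E$.
\end{lem}
\begin{pf}
The bids are monotone and bounded. In the descent, $x_j\le B_j(x_{-j})$ after each turn of $j$, so $z_j\le B_j(z_{-j})$ by continuity. In the ascent, likewise, $z_j\ge B_j(z_{-j})$. Now apply Proposition \ref{pr:br}. \qed
\end{pf}

\section{Bounds and convergence}\label{ap:conv}

\subsection{Proof of Theorem \ref{th:price}(i)}
Let $\underline x$ and $\bar x$ be the componentwise lower and upper limits of a trajectory. Each firm $i$ moves infinitely often. By compactness and continuity of $B_i$, there are profiles $\underline z^i\ge\underline x$ and $\bar z^i\le\bar x$ at which $i$ best responds, with bids $\underline x_i$ and $\bar x_i$ respectively.

\emph{Lower bound.} We claim that
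\begin{equation}\label{eq:low}
z_i=B_i(z_{-i})\ \text{ and }\ \frac{z_i}{r_i^*}=\min_j\frac{z_j}{r_j^*}\quad\Longrightarrow\quad z_i\ge x_i^*\,.
\end{equation}
Indeed, let $y=z_i/r_i^*$. By \eqref{eq:br}, $p(z)\le y$. Hence $\nu-gy\le\sum_j[y-z_j]_+\le y\sum_js_j^*$, that is, $y\ge p^*$.

Apply \eqref{eq:low} to $\underline z^i$, where $i$ minimizes $\underline x_i/r_i^*$. This gives $\underline x\ge x^*$, and therefore $\liminf_tp(x(t))\ge p^*$.

\emph{Upper bound.} Let $P=p(\bar x)$, so that $\limsup_tp(x(t))\le P$. Best-responding firms are active, so $\bar x_j<p(\bar z^j)\le P$ for every $j$. If $i$ were the only active firm at $\bar z^i$, then \eqref{eq:subset} would give, for $j\ne i$,
$$\bar x_j\ge\bar z^i_j\ge p(\bar z^i)=\frac{\nu+\bar x_i}{g+1}\ge P\,,$$
a contradiction. Thus $m_i^-(\bar z^i)\ge1$, and \eqref{eq:br} yields
\begin{equation}\label{eq:up}
\bar x_i\le r_i(1)P\qquad\text{for all }i\,.
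\end{equation}
It follows that $\nu-gP=\sum_i(P-\bar x_i)\ge P\sum_is_i(1)$, so $P\le p^\sharp$.

Finally, $p^\sharp/p^*\le\max_is_i^*/s_i(1)$, and
$$\frac{s_i^*}{s_i(1)}=1+s_i^*\Big(\frac1{g+1}-\frac1{g+n-1}\Big).$$
This is at most $1+1/(1+a_i)$. It is also at most its value for $a_i=0$, which is
$$1+\frac{n-2}{(g+1)(g+n)}\le2-\frac2n\,.$$
This proves \eqref{eq:ratio}. \qed

\subsection{Proof of Theorem \ref{th:cycles}(i)}
Keep the notation above. Call firm $i$ \emph{exceptional} if $\bar x_i>r_i^*P$. If no firm is exceptional, then $\nu-gP\ge P\sum_is_i^*$. Hence $P\le p^*$ and $\bar x\le x^*\le\underline x$, so the trajectory converges. For $n=2$, \eqref{eq:up} says that no firm is exceptional.

Let $n=3$ and let the schedule be sequential. We may assume that no firm moves twice in a row, since the second move changes nothing. Write $p_t=p(x(t))$, $\rho_i=r_i(1)$ and $\delta=\min_k(P-\bar x_k)>0$. All firms are active at $\bar x$, so
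\begin{equation}\label{eq:gap}
\nu+\bar x_i+\bar x_j\ge(g+2)P+\delta\qquad(i\ne j)\,.
\end{equation}
Since $P\le p^\sharp$, we can fix $P'\in(P,P+\delta/4]$ such that
\begin{equation}\label{eq:duo}
\nu>\big(g+s_i(1)+s_j(1)\big)P'\qquad(i\ne j)\,.
\end{equation}
Discarding an initial segment and using \eqref{eq:up}, we have $p_t\le P'$, $x_j(t)\le\rho_jP'$ and $x_j(t)<P$ for all $j$ and $t$. Say that $k$ is \emph{out} at time $t$ if $x_k(t)>p_t$.

\emph{Step 1: the price cannot fall far below the bid of a firm that is out.} Suppose that $k$ is out at $t$. The move leading to $x(t)$ was made by some $j\ne k$. Let $i$ be the third firm. Since $m_j^+\le1$, \eqref{eq:br} and \eqref{eq:duo} give $q_j\le s_j(1)p_t<\nu-gp_t$. So $i$ is active, and
\begin{equation}\label{eq:out}
x_j(t)=\rho_jp_t\,,\qquad(g+2)p_t=\nu+x_i(t)+x_j(t)\,.
\end{equation}
We claim that, once $k$ has moved at least once,
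\begin{equation}\label{eq:half}
P'-p_t\le2\big(P'-x_k(t)\big)\quad\text{whenever $k$ is out at $t$.}
\end{equation}
If $k$ is not out at $t-1$, then \eqref{eq:subset} gives $(g+2)x_k(t)\le\nu+x_i(t)+x_j(t-1)$. Subtracting \eqref{eq:out}, we get
$$2\big(x_k(t)-p_t\big)\le x_j(t-1)-\rho_jp_t\le P'-p_t\,,$$
which is \eqref{eq:half}. If $k$ is also out at $t-1$, the preceding mover was $i$, so $x_i(t)=\rho_ip_{t-1}$. By \eqref{eq:out} and \eqref{eq:duo},
$$\rho_i(p_t-p_{t-1})=\nu-\big(g+s_i(1)+s_j(1)\big)p_t>0\,.$$
Thus \eqref{eq:half} passes from $t-1$ to $t$. The claim follows by induction, as $k$ is not out just after its own move.

\emph{Step 2: the bid of an exceptional firm converges.} Suppose that, after all firms have moved, $i$ strictly raises its bid between $t$ and $t+1$. It is active afterwards, so $p_{t+1}>p_t$. If both rivals are active at $t+1$, then $x_i(t+1)=r_i^*p_{t+1}$.

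Otherwise, some rival $k$ has $x_k(t)\ge p_{t+1}$, and is out at $t$. The preceding mover is then the third firm $j$. It satisfies \eqref{eq:out} and remains active, so
$$(g+2)p_{t+1}=\nu+x_i(t+1)+\rho_jp_t\,.$$
Using \eqref{eq:gap}, \eqref{eq:up} and \eqref{eq:half} in turn,
\begin{align*}
\bar x_i-x_i(t+1)&\ge\delta+(g+2)(P-p_{t+1})-(\bar x_j-\rho_jp_t)\\
&\ge\delta+2\big(P-x_k(t)\big)-(P'-p_t)\\
&\ge\delta-2(P'-P)\ \ge\ \delta/2\,.
\end{align*}
Now let $i$ be exceptional. Since $\limsup_tp_t\le P$, the two cases show that all sufficiently late raises by $i$ end below a constant $\xi<\bar x_i$. After one such raise, $x_i(t)$ would stay below $\xi$ forever, contradicting the definition of $\bar x_i$. Hence $x_i(t)$ is eventually non-increasing, and tends to $\bar x_i$.

\emph{Step 3: no firm is exceptional.} Suppose that $i$ is. Some $j\ne i$ moves immediately before $i$ infinitely often. Let $z\le\bar x$ be a limit point of the profiles between these two moves. Since $x_i(t)$ converges, $z_i=\bar x_i$ and both $i$ and $j$ best respond at $z$. In particular, both are active. As $z_i>r_i^*P\ge r_i^*p(z)$, \eqref{eq:br} shows that the third firm is inactive. So $(g+2)p(z)=\nu+\bar x_i+z_j$, and \eqref{eq:gap} gives
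$$\bar x_j-z_j\ge(g+2)\big(P-p(z)\big)+\delta\,.$$
If $j$ is exceptional, the left side is zero by Step 2. If not, it is at most $r_j^*(P-p(z))$ by \eqref{eq:br}. Both are impossible, since $p(z)\le P$. \qed

\subsection{Proof of Proposition \ref{pr:random}}
We follow the weak acyclicity argument of \cite{young}. Let $Y=\{x\in\X:x\ge x^*\}$. By \eqref{eq:low}, a best response of one firm cannot lead out of $Y$. Hence the descent of $\N$ from any $x\in Y$ has a limit $z\in Y$. By Lemma \ref{le:descent}, all firms are active at $z$, and then $z_j\le r_j^*p(z)$ for all $j$. By \eqref{eq:clear} this gives $p(z)\le p^*$, so $z=x^*$.

Thus, from each point of $Y$, a finite list of single moves leads into the set $U$ of Lemma \ref{le:regular}. By continuity and compactness, there are a neighborhood $V$ of $Y$ and an integer $T$ such that at most $T$ moves suffice from each point of $V$.

Almost surely every firm moves infinitely often, so the trajectory eventually stays in $V$ by Theorem \ref{th:price}(i). Whenever it is in $V$, it enters $U$ within $T$ steps with conditional probability at least $\alpha^T$. It therefore enters $U$ almost surely, and then converges. \qed

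\section{Stable cycles}\label{ap:stable}
Multiplying $\nu$ and all bids by the same positive constant preserves \eqref{eq:clear} and \eqref{eq:br}. In this appendix and the next, we may therefore choose $\nu>0$ freely. In this appendix,
$$m=n-2\,,\qquad b=g+n-1>2\,.$$

\subsection{Proof of Theorem \ref{th:cycles}(ii)}
Let $a_i=0$ for $i<n$, so that $r_i(n-2)=1/b$ and $r_i^*=1/(b+1)$. Let $\theta=\theta_n(n-1)$, which tends to $1/b$ as $a_n\to\infty$. We seek a cycle between $(H,\dots,H,\ell)$ and $(L,\dots,L,h)$, where
\begin{align*}
H&=\frac{\nu+mL}{b^2-1}\,,& h&=\theta\big(\nu+(m+1)H\big),\\
L&=\frac{\nu+mH+\ell}{b(b+2)}\,,&\ell&=\theta\big(\nu+(m+1)L\big).
\end{align*}
The equation for $H$ is the affine move against all rivals except $n$, and its price is $bH$. The other three are affine moves against all rivals. The move to $L$ has price $(b+1)L$, and the price of a move of firm $n$ exceeds its new bid. So all moves are regular if
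\begin{equation}\label{eq:sim}
L<H<\ell<(b+1)L\qquad\text{and}\qquad bH<h\,.
\end{equation}
For $0<\theta\le1/b$, the right-hand sides of the system define a contraction with non-negative coefficients and positive constants. The system thus has a unique solution, which is positive and continuous in $\theta$. It is enough to check \eqref{eq:sim} at $\theta=1/b$. With $\Delta=H-L$, the equations then give
$$\ell=bH-\frac\Delta b=(b+1)L-\frac{m\Delta}{b+1}\,,\qquad h=bH+\frac{m\Delta}b\,.$$
Equating the two expressions for $\ell$ yields
$$L=\Big(b-\frac1b+\frac m{b+1}\Big)\Delta\,,$$
so $\Delta>0$. Also, $\ell>(b-1/b)H>H$. This proves \eqref{eq:sim}, and Lemma \ref{le:regular} applies for all large $a_n$. \qed

\subsection{Proof of Theorem \ref{th:cycles}(iii)}
\emph{Step 1: the parameters.} The hypothesis reads $m^2>(b-m)(b+1-m)$, that is, $m/b+m/(b+1)>1$. Give the $m$ firms in $M=\{2,\dots,n-1\}$ a common parameter $a$, and let $r_-$ and $r_+$ be their values of $r_j(n-2)$ and $r_j(n-1)$. As $a\to\infty$, we have $1-r_+\sim1/a$ and $0<r_--r_+=O(a^{-2})$. For large $a$,
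$$G=m\Big(\frac{r_-}b+\frac{r_+}{b+1}\Big)>1\,.$$
For $\eta\ge0$, set $w=\big(m(r_--r_+)+\eta\big)/(G-1)$ and
\begin{align*}
p_L&=1-\frac wb\,,& p_H&=1+\frac w{b+1}\,,\\
p_u&=1-\frac\eta b\,,& p_d&=1+\frac\eta{b+1}\,,\\
y_L&=r_-p_L\,,& y_H&=r_+p_H\,.
\end{align*}
Then $\Delta=y_H-y_L$ satisfies $m\Delta=Gw-m(r_--r_+)=w+\eta$. Consider the inequalities
\begin{equation}\label{eq:par}
\begin{gathered}
y_H<p_L\,,\qquad\mu:=(1-\lambda)\Delta-\eta>0\,,\\
0<w-\eta<\frac{p_u}b-\frac{p_d}{b+1}\,.
\end{gathered}
\end{equation}
For $\eta=0$ they hold when $a$ is large, because $0<w=O(a^{-2})$. Fix such an $a$, and then $\eta>0$ so small that they still hold.

Let $v_H=r_1(n-2)p_u$ and $v_L=r_1^*p_d$. The difference $v_H-v_L$ equals $p_u/b-p_d/(b+1)$ at $a_1=0$, and tends to $p_u-p_d<0$ as $a_1\to\infty$. By \eqref{eq:par}, we can choose $a_1$ so that $v_H-v_L=w-\eta$. Then
$$v_L<p_u-(w-\eta)/b=p_L\,.$$
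Choose $a_n$ so that $r_n^*p_H=1$, which is possible since $1<p_H<2$. Finally, let $\nu=bp_L-v_L-my_L$, which exceeds $gp_L>0$. These definitions give
\begin{align}
\nu+v_H+my_L&=b\,p_u\,,\label{eq:i1}\\
\nu+v_H+my_H+1&=(b+1)p_H\,,\label{eq:i2}\\
\nu+v_L+my_H+1&=(b+1)p_d\,,\label{eq:i3}\\
\nu+v_L+my_L&=b\,p_L\,.\label{eq:i4}
\end{align}

\emph{Step 2: a limiting loop.} Start at $X=(v_L,y_L,\dots,y_L,1)$ and apply the following affine moves.

(a) Firm $1$ moves against $M$. By \eqref{eq:i1}, it bids $v_H$ at price $p_u$. The move is regular, as $y_L<p_u<1$.

(b) The firms of $M$ move cyclically, each against all rivals. Put $e_j=y_H-x_j$, initially equal to $\Delta$. By \eqref{eq:i2}, a move of $j$ replaces $e_j$ by $\theta_j(n-1)\sum_{l\in M\setminus\{j\}}e_l$. So the $e_j$ stay in $[0,\Delta]$, and are at most $\lambda^T\Delta$ after $T$ rounds. From the first move on,
$$\sum_{j\in M}e_j\le(m-1+\lambda)\Delta=w-\mu\,.$$
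The price of each move is thus $p_H-\sum_je_j/(b+1)\ge1+\mu/(b+1)$, while all bids are at most $1$. The moves are regular, and the limit is $(v_H,y_H,\dots,y_H,1)$.

(c) From this limit, firms $n$ and $1$ move in turn against all rivals. By \eqref{eq:i2}, firm $n$ keeps the bid $1$, at price $p_H>1$. By \eqref{eq:i3}, firm $1$ bids $v_L$, at price $p_d>1$. Both moves are regular.

(d) The firms of $M$ move cyclically, each against all rivals except $n$. By \eqref{eq:i4}, the errors $e_j=x_j-y_L$ obey the same bounds as in (b). The price of each move is $p_L+\sum_je_j/b$, which lies in $[p_L,1-\mu/b]$. The bids of firms $1,\dots,n-1$ are at most $\max\{v_L,y_H\}<p_L$. The moves are regular, and the limit is $X$.

All these regularity inequalities hold with a common positive margin.

\emph{Step 3: a finite loop.} Stop (b) and (d) after $T$ rounds each. This defines a periodic sequential schedule. Let $\Phi$ be the composition of its affine moves over one period. By non-expansiveness, $\|\Phi(X)-X\|\le2\lambda^T\Delta$. Since $\Phi$ is a $\lambda$-contraction, its fixed point is within $2\lambda^T\Delta/(1-\lambda)$ of $X$.

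By non-expansiveness again, each profile on the orbit of this fixed point is within $O(\lambda^T)$ of the corresponding profile in Step 2, uniformly along the orbit. For large $T$, all its moves are therefore regular. The orbit is not constant, since the bid of firm $1$ takes values near both $v_H$ and $v_L$. Lemma \ref{le:regular} completes the proof. \qed

\section{Extremal cycles}\label{ap:tight}
We prove Theorem \ref{th:price}(ii). For all small $g$, we construct cycles whose prices are uniformly close to $1$, while $p^*$ is close to $n/(2n-2)$.

\subsection{General schedules, $n\ge3$}
Let $a_1=a_2=0$, $H=1/(g+2)$ and $L=H-\eta$, where $\eta>0$ is so small that $L\ge1/(g+n)$. Let $\nu=g+2-H-L$. The profile $(H,L,1,\dots,1)$ clears at $1$. For firms $1$ and $2$, it has $m_i^-=1$ and $m_i^+=n-1$, so both satisfy \eqref{eq:br}. By symmetry, a joint move of these two firms exchanges the profiles
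$$(H,H,1,\dots,1)\qquad\text{and}\qquad(L,L,1,\dots,1)\,.$$
Their prices are $p_H=1+\eta/(g+n)$ and $1-\eta/(g+2)$. For $j\ge3$, choose $a_j$ so that $r_j^*p_H=1$. These firms then best respond at the first profile. Starting there, the schedule that repeats $\{1,2\},\{1,2\},\{3,\dots,n\}$ produces a cycle.

As $g,\eta\to0$, its prices tend to $1$ and $\nu\to1$. Also, $s_1^*=s_2^*\to(n-1)/n$, and $s_j^*\to0$ for $j\ge3$. Hence $p^*\to n/(2n-2)$. \qed

\subsection{Sequential schedules, $n\ge13$}
Split $\{3,\dots,n\}$ into a set $E$ of $m=\lfloor(n-3)/2\rfloor\ge5$ firms and a set $F$ of $k\in\{m+1,m+2\}$ firms. Put $\beta=g+2$. Since $m^2>2(m+4)$, for all small $g$ we have
\begin{equation}\label{eq:gain}
m^2>\beta(\beta+k)\,.
\end{equation}
Fix such a $g$, let $a_1=0$, and fix any $a_2$. Put
$$v=r_2(k+1)\,,\qquad\nu=\beta-1/\beta-v>g\,.$$
Give the firms of $E$ the parameter $1/\sigma$, with $\sigma>0$ small. Their coefficients $s_j(\cdot)$ are below $\sigma$ and equal to $\sigma+O(\sigma^2)$. The costs of the firms in $F$ are chosen in Step 4 and play no role before then.

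Call $x$ a \emph{base profile} if $x_1=1/\beta$, $x_2=v$, $x_j>1$ on $E$ and $x_j=1$ on $F$. It clears at $1$. For firms $1$ and $2$ it has $m_i^-=1$ and $m_i^+=k+1$, so both best respond, since $1/\beta=r_1(1)$. Start from any base profile, and write $Q=\sum_{j\in E}q_j$.

\emph{Step 1.} Run the descent of $E$. Every firm of $E$ moves at its first turn, being inactive. The price never rises, and $q_j\le\sigma$ just after a move of $j$. So $q_j\le\sigma$ throughout. For small $\sigma$, firms $1$ and $2$ therefore remain active, and \eqref{eq:clear} reads $\beta(1-p)=Q$. By Lemma \ref{le:descent}, in the limit $q_j=\sigma+O(\sigma^2)$ for all $j\in E$. Since $\sum_{j\in E}(1-x_j)=Q+m(1-p)$ in the limit, we can stop after finitely many moves, when all firms of $E$ have moved and
$$W:=\sum_{j\in E}(1-x_j)=m\sigma\Big(1+\frac m\beta\Big)+O(\sigma^2)\,.$$

\emph{Step 2.} Let firm $2$ move. The bid $v+W$ restores the price $1$, with $m_2^-=m+1$ and $m_2^+=n-1$. Since $k>m$, we have $r_2^*\le v<r_2(m+1)$. So $v+W$ satisfies \eqref{eq:br} for small $\sigma$, and is the best response.

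\emph{Step 3.} Run the ascent of $E$. The price never falls, and firms $1$, $2$ and those of $E$ remain active. Hence \eqref{eq:clear} reads
$$(\beta+k)(p-1)=W-Q\,,$$
and $p=1+O(\sigma)$. By Lemma \ref{le:descent}, in the limit $q_j\le\sigma+O(\sigma^2)$ for $j\in E$. For these firms, the limit therefore satisfies
$$x_j-1=p-1-q_j\ge\sigma\Big(\frac{m^2}{\beta(\beta+k)}-1\Big)-O(\sigma^2)\,.$$
By \eqref{eq:gain}, this is positive for small $\sigma$. Stop when all bids in $E$ exceed $1$. The price is then some $p_H>1$ with $p_H=1+O(\sigma)$, and all firms are active.

\emph{Step 4.} For $j\in F$, choose $a_j$ so that $r_j^*p_H=1$. Let these firms move in turn; each keeps the bid $1$. Next, let firm $2$ move. It bids $v$, because this produces a base profile. Finally, let firm $1$ move; it keeps its bid.

Every firm has now moved, and we are at a base profile again. Repeat the same finite list of moves. All prices in Step 1 are at most $1$, so by \eqref{eq:clear} and \eqref{eq:br} the best responses in that step do not depend on the values of the bids above $1$. As every firm of $E$ moves in Step 1, the second run agrees with the first from the end of that step onwards. We obtain a cycle of a sequential schedule, with all prices equal to $1+O(\sigma)$.

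As $\sigma\to0$, we have $s_j^*\to0$ on $E\cup F$. If we then let $a_2\to\infty$ and $g\to0$, we get $\nu\to1/2$ and $\sum_js_j^*\to(n-1)/n$. Hence $p^*\to n/(2n-2)$. \qed

\end{document}
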